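\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Root-$n$ limit theorems at singular critical points:\\
online optimization of nonconvex analytic objectives\\
with $\OO(Nd)$ total cost}
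\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Newton methods and averaged gradient methods are known to be asymptotically efficient when the Hessian of the objective is nondegenerate at the solution.
We study what remains true without this condition and without convexity.
Our algorithm uses one stochastic gradient and one stochastic Hessian column per iteration, and stores $\OO(d)$ numbers.
Let $F$ be any coercive real-analytic function on $\R^d$, observed through unbiased oracles with locally bounded second moments.
We prove that, with a restart rule, the iterates converge almost surely to a critical point, and that a randomly refreshed copy $\hat\theta_n$ of the iterate satisfies
\[ \sqrt n\,\nabla F(\hat\theta_n)=-\Pi_nW_n+o_{\PP}(1). \]
Here $W_n$ is the normalized sum of the gradient noises and $\Pi_n$ is the orthogonal projector onto a normal space of the critical set.
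The gradient is therefore asymptotically no larger than the error of a sample mean.
The critical set may have singularities, the Hessian may vanish, and no {\L}ojasiewicz exponent has to be known.
Under the usual Lyapunov and covariance conditions we deduce Gaussian limits for the gradient at all isolated critical points and at the minimizers of unidentifiable models, and we recover the classical efficient law when the Hessian is invertible.
When the critical points are isolated, the limit is locally minimax in a Gaussian oracle model.
All results are asymptotic, for a fixed objective in fixed dimension.
\end{abstract}

\section{Introduction}

We consider the minimization of a smooth function $F:\R^d\to\R$ that is known only through noisy evaluations of its gradient and Hessian.
The main example is a risk $F(\theta)=\E[f(\xi,\theta)]$, with observations of $\xi$ that arrive in a stream and are used once.

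The benchmark for such a problem is \emph{asymptotic efficiency}:
\begin{equation}\label{eq:classical}
\sqrt n(\theta_n-\theta^*)\xrightarrow{\mathcal L}\mathcal N(0,H^{-1}\Gamma H^{-1}),
\end{equation}
where $H=\nabla^2F(\theta^*)$ and $\Gamma$ is the covariance of the gradient noise.
\citet{gps2026} showed that a stochastic Newton method reaches this benchmark while reading only a few random columns of each Hessian estimate.
With batches of size $d$, a pass over $N$ observations then costs $\OO(Nd)$ operations.
Their stated aim is a method that is online, cheap, efficient and as general as possible.
Their analysis requires $F$ to be convex and $H$ to be positive definite, and they mention nearly singular Hessians as a subject for further work.

Both conditions commonly fail for mixtures, low-rank factorizations and neural networks.
In these models the risk is typically analytic, but its critical points form a set with crossings and cusps, and the risk can be flat to high order in directions transverse to that set \citep{watanabe2009}.
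Statement \eqref{eq:classical} then has no meaning.
However, for a consistent estimator and an invertible $H$, it is equivalent to
\begin{equation}\label{eq:dual}
\sqrt n\,\nabla F(\theta_n)\xrightarrow{\mathcal L}\mathcal N(0,\Gamma),
\end{equation}
in which $H$ does not appear.
This suggests asking whether one online algorithm, with the cost of a gradient method, can attain the accuracy \eqref{eq:dual} on every coercive analytic objective.
We show that it can.
The masked Hessian columns are used to carry past gradient observations to the current point, and no matrix is estimated.

\paragraph{Related works.}
With a nondegenerate Hessian, efficiency has been obtained by averaging \citep{ruppert1988,polyak1992}, by stochastic Newton methods \citep{bercu2020,leluc2023,gps2026,wang2026}, and by variance reduction \citep{li2022}; see \citet{jiang2026} for finite-sample instance optimality.
\citet{davis2024} treat nonsmooth problems whose solution depends smoothly on linear perturbations.
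\citet{dereich2023} prove a central limit theorem for averaged stochastic gradient descent (SGD) near a smooth manifold of minimizers, with a Hessian that is positive definite in the normal directions.
This is the closest distributional result that we know.

For analytic objectives with arbitrary critical sets, \citet{tadic2015} proves that bounded SGD trajectories converge to a single point, at rates that depend on the {\L}ojasiewicz exponent.
Under a global {\L}ojasiewicz inequality, \citet{fatkhullin2022} obtain faster rates in function value by variance reduction, with parameters tuned to the exponent.
These works give neither a limit law nor the sharp constant.

In the worst case over smooth nonconvex functions, reaching $\norm{\nabla F}\le\epsilon$ takes order $\epsilon^{-3}$ queries, even with stochastic Hessians \citep{arjevani2020}.
For smooth convex functions, order $\epsilon^{-2}$ gradient queries suffice up to logarithmic factors \citep{foster2019}.
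These bounds are uniform over a class, and the hard instances change with $\epsilon$.
Our results concern one fixed objective as $\epsilon\to0$, so they neither imply nor contradict them.

Stratifications have been used to analyze stochastic subgradient methods by \citet{davis2020}, and neighborhoods of strata with different widths appear in \citet{lai2025}.
Our gradient estimator is also built from known parts, which are credited in Section~\ref{sec:previous}.

\paragraph{Contributions.}
The main result is Theorem~\ref{thm:main}.
For analytic or twice differentiable semialgebraic $F$, and unbiased oracles with locally bounded second moments, it gives the expansion displayed in the abstract on the event that the iterates are bounded.
If $F$ is coercive, a restart rule makes this event almost sure (Proposition~\ref{prop:stable}).
Thus, for each such objective, $\OO(\epsilon^{-2})$ queries give an $\epsilon$-stationary point with any prescribed probability smaller than one, and the leading constant is bounded in terms of the noise alone.

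Under Lyapunov and covariance conditions we draw three consequences.
First, \eqref{eq:dual} holds when the limit is an isolated critical point, and more generally when the noise has no component along the critical set (Corollary~\ref{cor:clt}).
Second, for coercive objectives with isolated critical points, this limit is optimal in a Gaussian oracle model (Proposition~\ref{prop:lam}).
Third, if the Hessian is locally Lipschitz and the noise is nondegenerate, the limit point is not a strict saddle (Proposition~\ref{prop:saddle}).
We know of no earlier root-$n$ expansion for an online method on nonconvex objectives that is free of nondegeneracy conditions.

The proof has two new steps.
A bootstrap on the {\L}ojasiewicz inequality shows that, with steps slightly smaller than $n^{-1/2}$, the noise of the Hessian oracle is negligible for every value of the exponent.
An energy estimate, applied at a different time scale for each stratum of the critical set, then identifies the gradient as a projection of the averaged noise.

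\paragraph{Paper Organization.}
Section~\ref{sec:framework} states the assumptions.
Section~\ref{sec:gradient} describes the gradient estimator.
Section~\ref{sec:algorithms} contains the algorithm and the main results.
Section~\ref{sec:streaming} treats streaming data and the computational cost, and Section~\ref{sec:examples} gives examples.
All proofs are in the appendices.

\section{Framework}\label{sec:framework}

\paragraph{Notations.}
We write $\norm\cdot$ for the Euclidean norm and the associated operator norm, and $B_R$ for the closed ball of radius $R$ centered at $0$.
The distance to the empty set is $+\infty$.
A sequence $(Y_n)$ converges \emph{on an event} $E$ if $(Y_n\mathbf 1_E)$ converges.
It converges \emph{stably} if it converges in law jointly with every fixed random variable.
The vector $G$ is standard Gaussian in $\R^d$ and independent of everything else.
In almost sure bounds, the constants in $\OO(\cdot)$ may be random, and $\tO(\cdot)$ also hides a power of $\ln n$.

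\paragraph{Problem setting.}
Let $F:\R^d\to\R$ be twice differentiable, with critical set $\mathcal C:=\{\nabla F=0\}$.
Let $(\F_n)_{n\ge0}$ be a filtration.
At time $n$ we can query jointly measurable, $\F_n$-measurable random maps $g_n:\R^d\to\R^d$ and $h_n:\R^d\to\R^{d\times d}$.
A sequence $(\theta_n)_{n\ge1}$ is \emph{predictable} if $\theta_n$ is $\F_{n-1}$-measurable.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} \emph{(Unbiased oracles).}
$\E[g_n(\theta)\mid\F_{n-1}]=\nabla F(\theta)$ and $\E[h_n(\theta)\mid\F_{n-1}]=\nabla^2F(\theta)$.
\item\label{A2} \emph{(Local second moments).}
For each $R$ there is a constant $K_R$ such that
$\E[\norm{g_n(\theta)}^2+\norm{h_n(\theta)}^2\mid\F_{n-1}]\le K_R$ for all $n$ and all $\theta\in B_R$.
\item\label{A3} \emph{(Geometry).} At least one of the following holds:
\begin{enumerate}[label=\alph*)]
\item the restriction of $F$ to each closed ball is globally subanalytic, as is the case if $F$ is real-analytic or semialgebraic;
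\item $\nabla^2F(x)$ is invertible at every $x\in\mathcal C$.
\end{enumerate}
\item\label{A4} \emph{(Lyapunov and covariance conditions).}
There are $q>2$ and a continuous map $\Gamma:\mathcal C\to\R^{d\times d}$ such that, for every predictable $(\theta_n)$, almost surely on the event that $\theta_n$ tends to some $x\in\mathcal C$,
\[
\Cov(g_n(\theta_n)\mid\F_{n-1})\to\Gamma(x)
\quad\text{and}\quad
\limsup_n\E[\norm{g_n(\theta_n)}^q\mid\F_{n-1}]<\infty .
\]
\end{enumerate}

As usual, $\theta$ may be $\F_{n-1}$-measurable in \ref{A1} and \ref{A2}.
These two assumptions imply that $\nabla F$ is Lipschitz on each ball.
Case a) of \ref{A3} is the subject of this paper.
Case b) is included so that the classical setting is covered as well.
Assumption \ref{A4} is not used in the main theorem.

Fix $R$ and put $Z:=\mathcal C\cap B_R$.
Lemma~\ref{lem:geometry} provides compact sets
\[ \emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_d=Z \]
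such that each \emph{stratum} $Z_j\setminus Z_{j-1}$ is empty or is a $C^1$ submanifold of dimension $j$.
For $x\in Z$ we let $\Pi(x)$ be the orthogonal projector onto the normal space at $x$ of the stratum that contains $x$.
In particular $\Pi(x)=I_d$ at an isolated critical point.
The algorithm does not use these objects.

\paragraph{In practice.}
If $F(\theta)=\E[f(\xi,\theta)]$, the oracles are gradients and Hessians of $f$ at fresh observations; see Section~\ref{sec:streaming}.
The risk $F$ is analytic if, for instance, $\xi$ has compact support and $f$ is jointly analytic.

\section{Online Estimation of the Gradient}\label{sec:gradient}

\subsection{A Reduced-Cost Estimator}

Let $(\theta_n)_{n\ge1}$ be predictable, with $\theta_0=\theta_1$.
We want to estimate $\nabla F(\theta_n)$ as accurately as if all $n$ gradients had been observed at $\theta_n$.

Fix $\ell\in\{1,\dots,d\}$.
Let $M_n$ be the coordinate projector onto a uniformly chosen set of $\ell$ coordinates, and let $u_n$ be uniform on $[0,1]$.
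These two variables are $\F_n$-measurable, independent of each other, and jointly independent of $(\F_{n-1},g_n,h_n)$.
Starting from $v_0=0$, set
\begin{align}
\delta_n&:=\frac d\ell\,h_n\big(\theta_{n-1}+u_n(\theta_n-\theta_{n-1})\big)\,M_n(\theta_n-\theta_{n-1}),\label{eq:delta}\\
v_n&:=\Big(1-\frac1n\Big)(v_{n-1}+\delta_n)+\frac1n\,g_n(\theta_n).\label{eq:v}
\end{align}
The vector $\delta_n$ involves $\ell$ columns of $h_n$, and is an unbiased estimate of $\nabla F(\theta_n)-\nabla F(\theta_{n-1})$.

\subsection{Convergence Results}

We use the following notation throughout:
\begin{gather*}
\varepsilon_n:=g_n(\theta_n)-\nabla F(\theta_n),\qquad
W_n:=\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_k,\qquad
e_n:=v_n-\nabla F(\theta_n),\\
U_n:=\sum_{k=1}^{n-1}k^2\norm{\theta_{k+1}-\theta_k}^2,\qquad
\Omega_R:=\Big\{\sup_n\norm{\theta_n}\le R\Big\}.
\end{gather*}

\begin{proposition}\label{prop:gradient}
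Under \ref{A1} and \ref{A2}, almost surely on $\Omega_R$,
\[
n^2\norm{e_n}^2=\OO\big((n+U_n)\ln^{3/2}n\big)
\quad\text{and}\quad
\norm{\sqrt n\,e_n-W_n}^2=\OO\Big(\frac{1+U_n}{n}\ln^{3/2}n\Big).
\]
\end{proposition}

The estimator thus behaves like a sample mean if the iterates move somewhat more slowly than $1/n$.
They must also move fast enough to cross flat regions.
The step size of Section~\ref{sec:algorithms} meets both requirements.

\subsection{Relation to Previous Works}\label{sec:previous}

Recursions of the form \eqref{eq:v}, with a difference of two gradients in place of $\delta_n$, are due to \citet{nguyen2017} and \citet{cutkosky2019}.
The weights $1/n$ are those of ROOT-SGD \citep{li2022}, which is efficient for strongly convex objectives.
Hessian corrections were used by \citet{zhang2020}, who evaluate the Hessian at a random point of the segment, and by \citet{arjevani2020} and \citet{tran2022}.
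The column mask comes from \citet{gps2026}.

\section{Algorithms}\label{sec:algorithms}

\subsection{The Algorithm and Its Expansion}

Choose $\theta_0=\theta_1\in\R^d$ and $c>0$.
The algorithm consists of \eqref{eq:delta}, \eqref{eq:v} and
\begin{equation}\label{eq:theta}
\theta_{n+1}:=\theta_n-\alpha_nv_n,\qquad \alpha_n:=\frac{c}{\sqrt n\,\ln^2(n+1)}.
\end{equation}
As is common in nonconvex optimization \citep{ghadimi2013}, the output is a randomly chosen iterate.
We maintain it online by
\begin{equation}\label{eq:output}
\hat\theta_n:=\begin{cases}
\theta_n&\text{with probability }\pi_n:=(1+\ln n)/n,\\
\hat\theta_{n-1}&\text{otherwise.}
\end{cases}
\end{equation}
The coins in \eqref{eq:output} are mutually independent and independent of $\bigvee_n\F_n$.
We write $\hat\theta_n=\theta_{\tau_n}$, where $\tau_n\le n$ is the last refresh time.

\begin{theorem}\label{thm:main}
Assume \ref{A1}, \ref{A2} and \ref{A3}, and let $c>0$ and $R>0$.
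\begin{enumerate}[label=(\roman*)]
\item Almost surely on $\Omega_R$, the series $\sum_n\norm{\theta_{n+1}-\theta_n}$ converges, and the limit $\theta_\infty$ of $(\theta_n)$ is a critical point of $F$.
\item There are random points $x_n\in Z$, defined on $\Omega_R$, with the following property.
For almost every outcome in $\Omega_R$, there are $\gamma>0$ and a set $\mathcal B\subset\mathbb N$ with $\#(\mathcal B\cap[1,n])=\OO(n^{1-\gamma})$ such that
\[
x_n\to\theta_\infty
\quad\text{and}\quad
\sqrt n\,\nabla F(\theta_n)+\Pi(x_n)W_n\to0
\qquad\text{as }n\to\infty,\ n\notin\mathcal B .
\]
\item On $\Omega_R$ we have $x_{\tau_n}\to\theta_\infty$ almost surely and, with $\Pi_n:=\Pi(x_{\tau_n})$,
\begin{equation}\label{eq:expansion}
\sqrt n\,\nabla F(\hat\theta_n)=-\Pi_nW_n+o_{\PP}(1).
\end{equation}
In particular $\sqrt n\,\norm{\nabla F(\hat\theta_n)}\le\norm{W_n}+o_{\PP}(1)=\OO_{\PP}(1)$ on $\Omega_R$.
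\end{enumerate}
\end{theorem}

A projector is unavoidable in \eqref{eq:expansion}.
If $F$ does not depend on one coordinate, that coordinate of $\nabla F$ vanishes, whereas that of $W_n$ need not.

\subsection{A Restarted Version}

The \emph{restarted algorithm} proceeds in runs $r=0,1,\dots$.
Run $r$ starts \eqref{eq:delta}--\eqref{eq:output} afresh from $\theta_0$, with new oracle calls and with $2^{-r}c$ in place of $c$.
It is abandoned as soon as an iterate is at distance more than $2^r$ from $\theta_0$.

\begin{proposition}\label{prop:stable}
Assume \ref{A1} and \ref{A2}, and suppose that $\{F\le F(\theta_0)+1\}$ is bounded, as it is for coercive $F$.
Then almost surely only finitely many runs are abandoned.
Consequently, each statement made on $\Omega_R$ in Sections~\ref{sec:algorithms} and~\ref{sec:streaming} holds, under its own assumptions, for the restarted algorithm on the whole probability space.
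Here $n$ counts the iterations of all runs, and $\Pi$ refers to a ball that contains the last run.
\end{proposition}

No global bound on the Hessian or on the growth of the noise is needed.

\subsection{Limit Laws and Efficiency}

Under \ref{A4}, call $x^*\in\mathcal C$ \emph{transverse} if it has a neighborhood in which $\Gamma(x)u=0$ whenever $u$ is the velocity at $x$ of a $C^1$ curve contained in $\mathcal C$.
Every isolated critical point is transverse.
So are the minimizers of the unidentifiable models of Section~\ref{sec:examples}.

\begin{corollary}\label{cor:clt}
Assume \ref{A1}--\ref{A4}. On $\Omega_R$, $W_n$ converges stably to $\Gamma(\theta_\infty)^{1/2}G$. Hence, for all $t>0$,
\[
\limsup_n\PP\big(\Omega_R,\ \sqrt n\norm{\nabla F(\hat\theta_n)}\ge t\big)
\le\PP\big(\Omega_R,\ \norm{\Gamma(\theta_\infty)^{1/2}G}\ge t\big).
\]
Moreover, the following limits hold stably on the indicated parts of $\Omega_R$.
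\begin{enumerate}[label=(\alph*)]
\item If $\theta_\infty$ is transverse, then $\sqrt n\,\nabla F(\hat\theta_n)=-W_n+o_{\PP}(1)\to\Gamma(\theta_\infty)^{1/2}G$.
\item If $Z$ coincides near $\theta_\infty$ with one stratum, then $\sqrt n\,\nabla F(\hat\theta_n)\to\Pi(\theta_\infty)\Gamma(\theta_\infty)^{1/2}G$.
\item If $H:=\nabla^2F(\theta_\infty)$ is invertible, then $\sqrt n(\hat\theta_n-\theta_\infty)\to H^{-1}\Gamma(\theta_\infty)^{1/2}G$.
\end{enumerate}
\end{corollary}

A convex function with a unique minimizer is coercive.
So (c) and Proposition~\ref{prop:stable} give the law \eqref{eq:classical} in the setting of \citet{gps2026}, with $\OO(d)$ memory.

To see that (a) is an efficiency statement even when $H$ is singular, consider the tilted objectives $F_u(\theta):=F(\theta)-\ip u\theta$, where $F$ is known and $u$ is not.
Under $\PP_u$, let $h_n=\nabla^2F$ and $g_n(\theta)=\nabla F(\theta)+Y_n$.
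The $Y_n$ are i.i.d.\ with law $\mathcal N(-u,\Gamma)$, and $\Gamma$ is positive definite.

\begin{proposition}\label{prop:lam}
In this model, let $\psi\ge0$ be a bounded continuous loss with convex symmetric sublevel sets.
Every sequence of estimators $\tilde\theta_n$ based on the first $n$ oracles satisfies
\[
\sup_{I\subset\R^d\text{ finite}}\ \liminf_n\ \max_{w\in I}\
\E_{w/\sqrt n}\,\psi\big(\sqrt n\,\nabla F_{w/\sqrt n}(\tilde\theta_n)\big)\ \ge\ \E\,\psi(\Gamma^{1/2}G).
\]
If $F$ is coercive, satisfies \ref{A3} and has isolated critical points, the restarted algorithm gives equality.
\end{proposition}

Finally, nondegenerate noise keeps the algorithm from converging to strict saddle points, whether or not they are isolated.
The corresponding results for SGD go back to \citet{pemantle1990} and \citet{brandiere1996}.

\begin{proposition}\label{prop:saddle}
Assume \ref{A1}--\ref{A4}, and suppose that $\nabla^2F$ is locally Lipschitz.
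Almost surely on $\Omega_R\cap\{\Gamma(\theta_\infty)\succ0\}$, the matrix $\nabla^2F(\theta_\infty)$ is positive semidefinite.
\end{proposition}

\section{Streaming Algorithms}\label{sec:streaming}

\subsection{The Algorithm}

Let $F(\theta)=\E[f(\xi,\theta)]$, where $f(\xi,\cdot)$ is $C^2$. Suppose that, for some $q>2$ and every $R$,
\begin{equation}\label{eq:B}
\E\Big[\sup_{\theta\in B_R}\big(\norm{\nabla f(\xi,\theta)}^q+\norm{\nabla^2f(\xi,\theta)}^2\big)\Big]<\infty .
\end{equation}
At each iteration we receive a fixed number $b\ge1$ of new independent copies $\xi_{n,1},\dots,\xi_{n,b}$ of $\xi$, and we use
\[
g_n(\theta)=\frac1b\sum_{i=1}^b\nabla f(\xi_{n,i},\theta),\qquad h_n(\theta)=\nabla^2f(\xi_{n,1},\theta).
\]
Let $N=nb$, let $F_N$ be the empirical risk of all $N$ observations, and let $\Sigma(\theta):=\Cov(\nabla f(\xi,\theta))$.

\begin{corollary}\label{cor:streaming}
Assume \eqref{eq:B} and \ref{A3}.
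Then \ref{A1}, \ref{A2} and \ref{A4} hold with $\Gamma=\Sigma/b$.
On the part of $\Omega_R$ where $\theta_\infty$ is transverse,
\[
\sqrt N\,\nabla F(\hat\theta_n)\to\Sigma(\theta_\infty)^{1/2}G\ \text{ stably},
\qquad\text{and}\qquad
\nabla F_N(\hat\theta_n)=o_{\PP}(N^{-1/2}).
\]
\end{corollary}

On this event, one pass solves the empirical estimating equations to the precision commonly required of a $Z$-estimator \citep[Chapter~5]{vaart1998}.

\subsection{Discussion on the Computational Complexity}

We adopt the cost model of \citet{gps2026}, in which a gradient or a Hessian-vector product at one observation takes $\OO(d)$ operations.
An iteration computes $b$ gradients and one Hessian-vector product, which is a multiple of a single column when $\ell=1$.
The remaining updates take $\OO(d)$ operations.
A pass over $N$ observations therefore costs $\OO(Nd)$ for every batch size, including $b=1$.
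The vectors kept between iterations are two consecutive iterates, $v_n$, $\hat\theta_n$ and $\theta_0$.

\section{Examples}\label{sec:examples}

\paragraph{A flat curved valley.}
Let $F(x,y)=\frac12(x-y^2)^2+\frac1{2k}y^{2k}$ with $k\ge2$.
This function is coercive and its only critical point is the origin.
The Hessian is singular there, and $F$ is not convex on any neighborhood of it.
We have $\partial_xF=x-y^2$ and $\partial_yF+2y\,\partial_xF=y^{2k-1}$.
Under \ref{A1}, \ref{A2} and \ref{A4}, the restarted algorithm therefore gives
\[
\sqrt n\,\big(\hat x_n-\hat y_n^2,\ \hat y_n^{2k-1}\big)\xrightarrow{\mathcal L}\mathcal N(0,\Gamma(0)).
\]
The same step size works for every $k$.
More generally, Theorem~\ref{thm:main} gives $F(\hat\theta_n)-F(\theta_\infty)=\OO_{\PP}(n^{-1/(2\mu)})$ whenever $|F-F(\theta_\infty)|^\mu\le C\norm{\nabla F}$ near $\theta_\infty$, without knowledge of $\mu$.

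\paragraph{Classical step sizes.}
Run gradient descent without noise on $F(\theta)=\theta^{2k}/(2k)$, $k\ge2$, from a small positive point, with steps of order $n^{-\alpha}$, $1/2<\alpha<1$.
Then $\theta_n^{2-2k}$ is of order $n^{1-\alpha}$, so $F'(\theta_n)$ is of order $n^{-(1-\alpha)(2k-1)/(2k-2)}$.
For large $k$ this is polynomially larger than $n^{-1/2}$.
Since the iterates decrease, their averages do no better.
Thus, for each such $\alpha$, SGD and averaged SGD miss the rate of Theorem~\ref{thm:main} on some polynomial.

\paragraph{Unidentifiable models.}
In the setting of Corollary~\ref{cor:streaming}, suppose that any two global minimizers $x,x'$ satisfy $f(\xi,x)=f(\xi,x')$ almost surely.
This holds for well-specified likelihood and least-squares models, however redundant the parametrization.
Then every global minimizer is transverse.
Indeed, nearby critical points are global minimizers, by \ref{G1} in Lemma~\ref{lem:geometry}.
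Along a $C^1$ curve of such points, $f(\xi,\cdot)$ is almost surely constant, so $\ip{\nabla f(\xi,x)}u=0$ and $\Sigma(x)u=0$ for its velocity $u$.
Corollary~\ref{cor:streaming} thus applies whenever the iterates converge to a global minimizer, including a singular point of the set of minimizers.

\section*{Conclusion}

One Hessian column per iteration suffices to bring the gradient of any coercive analytic objective down to the level of the averaged noise, provided the oracles are unbiased with locally bounded second moments.
The geometry of the critical set enters the first-order expansion only through an orthogonal projector.

\paragraph{Limitations and Future Work:}
The results are asymptotic.
The exponent $\gamma$ produced by the proof can be very small, and we give no bound on the time at which the expansion becomes accurate.
For the raw iterate, the expansion is proved only outside a sparse set of times.
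The limit point need not be a global minimizer, and degenerate saddle points are not excluded.
Optimality is proved for the gradient, at isolated critical points and in a Gaussian model.
In singular statistical models the empirical risk minimizer also has structure at scales finer than $N^{-1/2}$, which we do not claim to reproduce.

\appendix

\section{Proofs}

We write $\nabla_k:=\nabla F(\theta_k)$, so that $v_k=\nabla_k+e_k$, and $\zeta_k:=\delta_k-\nabla_k+\nabla_{k-1}$.
We let $L$ be a Lipschitz constant of $\nabla F$ on the ball under consideration.
For a vector martingale $X$, the bracket $\langle X\rangle_n$ is the sum of the conditional second moments of its first $n$ increments.
We use the following law of large numbers \citep[Section~1.3]{duflo1997}: for a square-integrable martingale, almost surely,
\begin{equation}\label{eq:lln}
\norm{X_n}^2=\OO\big((1+\langle X\rangle_n)\ln^{3/2}(2+\langle X\rangle_n)\big).
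\end{equation}

\subsection{Proof of Proposition~\ref{prop:gradient}}

By \eqref{eq:v},
\begin{equation}\label{eq:recursion}
ne_n=(n-1)e_{n-1}+\varepsilon_n+(n-1)\zeta_n .
\end{equation}
Let $\iota_k$ be the indicator of the event $\{\theta_1,\dots,\theta_k\in B_R\}\in\F_{k-1}$.
We have $\E M_k=(\ell/d)I_d$, and $\nabla F$ is differentiable and Lipschitz on $B_R$.
So, when $\iota_k=1$,
\[
\E[\delta_k\mid\F_{k-1}]=\int_0^1\nabla^2F\big(\theta_{k-1}+u(\theta_k-\theta_{k-1})\big)(\theta_k-\theta_{k-1})\,du=\nabla_k-\nabla_{k-1}.
\]
On the same event, \ref{A2} gives
\begin{equation}\label{eq:variances}
\E[\norm{\varepsilon_k}^2\mid\F_{k-1}]\le K_R,\qquad
\E[\norm{\zeta_k}^2\mid\F_{k-1}]\le\frac d\ell K_R\norm{\theta_k-\theta_{k-1}}^2 .
\end{equation}
Hence
\[
T_n:=\sum_{k\le n}\iota_k(k-1)\zeta_k
\qquad\text{and}\qquad
X_n:=T_n+\sum_{k\le n}\iota_k\varepsilon_k
\]
are square-integrable martingales, with $\langle T\rangle_n\le CU_n$ and $\langle X\rangle_n\le C(n+U_n)$.
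On $\Omega_R$ we have $X_n=ne_n$, $T_n=\sqrt n(\sqrt n\,e_n-W_n)$ and $U_n\le4R^2n^3$.
Both claims follow from \eqref{eq:lln}. \qed

\subsection{Control of the Trajectory}

If $\theta_k,\theta_{k+1}\in B_R$, then
\begin{equation}\label{eq:taylor}
F(\theta_{k+1})\le F(\theta_k)-\alpha_k\ip{\nabla_k}{v_k}+\tfrac L2\alpha_k^2\norm{v_k}^2 .
\end{equation}
Since $2\ip{\nabla_k}{v_k}=\norm{\nabla_k}^2+\norm{v_k}^2-\norm{e_k}^2$, it follows that, as soon as $L\alpha_k\le1/2$,
\begin{equation}\label{eq:descent}
F(\theta_{k+1})\le F(\theta_k)-\frac{\alpha_k}2\norm{\nabla_k}^2-\frac{\alpha_k}4\norm{v_k}^2+\frac{\alpha_k}2\norm{e_k}^2 .
\end{equation}

\begin{lemma}\label{lem:control}
Assume \ref{A1}--\ref{A3}. Almost surely on $\Omega_R$, $F(\theta_n)$ has a limit $F_\infty$, and there is $\eta>0$ such that
\begin{gather}
F(\theta_n)-F_\infty=\OO(n^{-1/2-\eta}),\qquad
\norm{e_n}^2=\OO\Big(\frac{\ln^{3/2}n}{n}\Big),\qquad
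U_n=\OO\Big(\frac n{\ln^{5/2}n}\Big),\label{eq:control1}\\
\sum_{n\le k<2n}\big(\norm{\nabla_k}^2+\norm{v_k}^2\big)=\OO(\ln^{3/2}n),\qquad
\sum_{n\le k<2n}\alpha_k\norm{v_k}=\OO(\ln^{-5/4}n).\label{eq:control2}
\end{gather}
\end{lemma}

\begin{proof}
Fix an outcome in $\Omega_R$ at which Proposition~\ref{prop:gradient} holds. The argument is deterministic.

\emph{Step 1: from function values to errors.}
Suppose that $\varphi_k:=F(\theta_k)-y=\OO(k^{-\beta})$ for some $y\in\R$ and $\beta\in[0,1]$.
Put $w_k:=k^2\alpha_k$. Multiplying \eqref{eq:descent} by $4w_k$ gives, for large $k$,
\[
k^2\alpha_k^2\norm{v_k}^2\le4w_k(\varphi_k-\varphi_{k+1})+2\alpha_k^2k^2\norm{e_k}^2 .
\]
We sum by parts, using $w_k=\OO(k^{3/2}/\ln^2k)$ and $|w_k-w_{k-1}|=\OO(k^{1/2}/\ln^2k)$, and bound $k^2\norm{e_k}^2$ by Proposition~\ref{prop:gradient}. This yields
\begin{equation}\label{eq:U}
U_n\le C\,\frac{n^{3/2-\beta}}{\ln^2(n+1)}+C\sum_{k<n}\frac{k+U_k}{k\ln^{5/2}(k+1)} .
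\end{equation}
The series $\sum_k1/(k\ln^{5/2}(k+1))$ converges.
The discrete Gronwall lemma, applied to $n+U_n$, and then Proposition~\ref{prop:gradient} give
\begin{equation}\label{eq:step1}
n+U_n=\OO\Big(n+\frac{n^{3/2-\beta}}{\ln^2n}\Big),\qquad
\norm{e_n}^2=\OO\Big(\frac{\ln^{3/2}n}{n}+\frac{n^{-1/2-\beta}}{\ln^{1/2}n}\Big).
\end{equation}
Since $F$ is bounded on $B_R$, we may take $\beta=0$, and we obtain $\sum_k\alpha_k\norm{e_k}^2<\infty$.
By \eqref{eq:descent}, $F(\theta_n)$ then has a limit $F_\infty$.
From now on $y=F_\infty$, so $\varphi_k\to0$.

\emph{Step 2: from errors to function values.}
Let $\mu\in(1/2,1)$ and $\kappa>0$ be given by \ref{G1} in Lemma~\ref{lem:geometry} for $y=F_\infty$.
Suppose that $\norm{e_k}\le k^{-a}$ for large $k$, where $0<a<1/2$.
We claim that $\varphi_k=\OO(k^{-a/\mu})$.
By \eqref{eq:descent}, for large $k$,
\begin{equation}\label{eq:phi}
\varphi_{k+1}\le\varphi_k-\alpha_k\big(\kappa|\varphi_k|^{2\mu}-\tfrac12k^{-2a}\big).
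\end{equation}
If $\varphi_m<0$ and $\kappa|\varphi_m|^{2\mu}\ge m^{-2a}$ for some large $m$, then \eqref{eq:phi} gives $\varphi_k\le\varphi_m$ for all $k\ge m$, by induction.
This contradicts $\varphi_k\to0$, and so proves the lower bound on $\varphi_k$.

For the upper bound put $\beta:=a/\mu$.
We have $2a-\beta=a(2-1/\mu)<1/2$, so $\alpha_kk^{-2a}/k^{-\beta-1}\to\infty$.
We can therefore choose $m$ so large that, with $A:=m^\beta$, we have $\kappa A^{2\mu}\ge1$ and, for all $k\ge m$:
\begin{itemize}[nosep]
\item \eqref{eq:phi} holds and $|\varphi_k|\le1$;
\item $x\mapsto x-\alpha_k\kappa|x|^{2\mu}$ is increasing on $[-1,1]$;
\item $\kappa\alpha_kk^{-2a}\ge2\beta k^{-\beta-1}$.
\end{itemize}
Then $\varphi_m\le1=Am^{-\beta}$. If $\varphi_k\le Ak^{-\beta}$ for some $k\ge m$, then
\[
\varphi_{k+1}\le Ak^{-\beta}-\tfrac12\kappa A^{2\mu}\alpha_kk^{-2a}
\le A\big(k^{-\beta}-\beta k^{-\beta-1}\big)\le A(k+1)^{-\beta}.
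\]
This proves the claim.

\emph{Step 3: bootstrap.}
Let $\beta^*$ be the supremum of the $\beta\in[0,1]$ for which $\varphi_k=\OO(k^{-\beta})$.
By \eqref{eq:step1}, Step 2 applies with every positive $a<\min\{1/2,\,1/4+\beta^*/2\}$. Hence
\[
\beta^*\ge\frac1\mu\min\Big\{\frac12,\ \frac14+\frac{\beta^*}2\Big\}.
\]
If $\beta^*\le1/2$, the right-hand side is larger than $\beta^*$, because $\mu<1$.
Thus $\beta^*>1/2$, which is the first bound in \eqref{eq:control1}.
The second follows from \eqref{eq:step1}, which also gives $U_n=\OO(n)$.
Inserting this in \eqref{eq:U} gives the third.

Finally, sum \eqref{eq:descent} over $n\le k<2n$ and divide by $\alpha_{2n}$.
This gives the first bound in \eqref{eq:control2}.
The second follows by the Cauchy--Schwarz inequality.
\end{proof}

We also need to know that $e_k$ varies little over short periods.
For $a\in(0,1)$ and $n$ a power of $2$, cut $[n,2n)$ into consecutive intervals of $\lceil n^{1-a}\rceil$ integers, the last one possibly shorter.
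We call them \emph{$a$-windows}, and write $k^-$ for the first index of the window that contains $k$.

\begin{lemma}\label{lem:oscillation}
Assume \ref{A1}--\ref{A3}. Almost surely on $\Omega_R$, for every rational $a\in(0,1)$,
\[
\sum_{n\le k<2n}\norm{e_k-e_{k^-}}^2=\OO(n^{-a}\ln^2n)\qquad\text{as }n=2^i\to\infty .
\]
\end{lemma}

\begin{proof}
On $\Omega_R$ we have $e_k-e_{k^-}=(X_k-X_{k^-})/k-(k-k^-)e_{k^-}/k$.
By \eqref{eq:control1}, the second term contributes $\OO(n^{-2a}\ln^{3/2}n)$.

For an integer $A$, let $X^A$ be the martingale whose $k$th increment is that of $X$ multiplied by the predictable indicator of $\{\langle X\rangle_k\le Ak\}$.
Then $\langle X^A\rangle_{2n}\le2An$, so
\[
\E\sum_{n\le k<2n}\norm{X^A_k-X^A_{k^-}}^2\le2An\lceil n^{1-a}\rceil .
\]
By Markov's inequality and the Borel--Cantelli lemma along $n=2^i$, this sum is almost surely $\OO(n^{2-a}\ln^2n)$.
By \eqref{eq:control1}, almost every outcome in $\Omega_R$ has $X=X^A$ for some $A$.
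\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of (i).}
The second bound in \eqref{eq:control2} is summable over $n=2^i$, so the trajectory has finite length.
The first bound shows that $\nabla_k\to0$ along a subsequence, so the limit is critical.
In particular, we may assume below that $Z\neq\emptyset$.

\paragraph{Proof of (ii).}
Fix an outcome in $\Omega_R$ at which Proposition~\ref{prop:gradient} and Lemmas~\ref{lem:control} and~\ref{lem:oscillation} hold.
Let $p$ be the integer of Lemma~\ref{lem:geometry}.
Choose a rational $s>0$ such that
\[
s(p+2)^{d+1}\le\min\{\eta,\,1/(4p)\}.
\]
We work in the block $[n,2n)$, where $n$ is a large power of $2$.
Define the scales
\[
t_0:=n^{-s},\qquad t_{j+1}:=t_j^{\,p+2}\quad(0\le j\le d).
\]
They satisfy $t_{d+1}\ge n^{-\eta}$ and $t_{d+1}^{\,p}\ge n^{-1/4}$.

\emph{Levels.}
The \emph{level} of $k\in[n,2n)$ is the smallest $j\in\{0,\dots,d\}$ such that $\dist(\theta_k,Z_j)\le2t_{j+1}$.
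If $k$ has no level, then \ref{G2} gives $\norm{\nabla_k}\ge n^{-1/4}/C$.
By \eqref{eq:control2} there are $\tO(n^{1/2})$ such indices, and we discard them.

\emph{Windows.}
Fix $j$ and write $t:=t_j$.
Cut the block into $a$-windows, where $a$ is the rational number defined by $n^{-a}=t^{p+1}$; note that $0<a<1/4$.
There are at most $2t^{-p-1}$ windows, each with at most $2nt^{p+1}$ indices.
Call a window \emph{long} if the sum of $\alpha_k\norm{v_k}$ over it exceeds $t^p/2$.
By \eqref{eq:control2} the sum over the whole block is at most $1$.
So there are at most $2t^{-p}$ long windows, and they contain at most $4nt\le4n^{1-s}$ indices.
We discard the indices of level $j$ in long windows.
In every other window we discard the last index of level $j$, if there is one, which removes at most $2n^{1/4}$ more.

\emph{The estimate in one window.}
Take a window that is not long and that contains indices of level $j$.
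Let $k_0$ and $k_1$ be the first and last of these, and put $J:=[k_0,k_1)$.
Let $x$ and $y$ be points of $Z_j$ nearest to $\theta_{k_0}$ and $\theta_{k_1}$, respectively.
By the minimality of $j$, we have $\dist(\theta_{k_0},Z_{j-1})>2t$.
Hence, for large $n$,
\begin{gather*}
\dist(x,Z_{j-1})\ge2t-2t^{p+2}\ge t,\qquad
\norm{y-x}\le4t^{p+2}+\sum_{k\in J}\alpha_k\norm{v_k}\le t^p,\\
\norm{\theta_k-x}\le2t^{p+2}+t^p/2\le t^p\qquad(k\in J).
\end{gather*}
So \ref{G3} applies. With $Q:=\Pi(x)$ and $P:=I_d-Q$, it gives
\begin{equation}\label{eq:angles}
\norm{P\nabla_k}\le t\norm{\nabla_k}\quad(k\in J),\qquad \norm{Q(y-x)}\le t\norm{y-x}.
\end{equation}
The second inequality bounds the net normal displacement:
\begin{equation}\label{eq:displacement}
\Big\lVert\sum_{k\in J}\alpha_kQv_k\Big\rVert=\norm{Q(\theta_{k_0}-\theta_{k_1})}
\le4t^{p+2}+t\norm{y-x}\le8t^{p+2}+t\sum_{k\in J}\alpha_k\norm{v_k}.
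\end{equation}
Let $\bar e$ be the value of $e_k$ at the first index of the window.
Since $v_k=\nabla_k+e_k$,
\[
\norm{Qv_k}^2=\ip{v_k}{\nabla_k}-\ip{v_k}{P\nabla_k}+\ip{Qv_k}{e_k-\bar e}+\ip{Qv_k}{\bar e}.
\]
Multiply by $\alpha_k$ and sum over $J$.
We bound the first term by \eqref{eq:taylor}, the second by \eqref{eq:angles} and the last by \eqref{eq:displacement}:
\begin{multline}\label{eq:window}
\sum_{k\in J}\alpha_k\norm{Qv_k}^2\le F(\theta_{k_0})-F(\theta_{k_1})+8t^{p+2}\norm{\bar e}\\
+\sum_{k\in J}\alpha_k\norm{v_k}\Big(\tfrac L2\alpha_k\norm{v_k}+t\norm{\nabla_k}+\norm{e_k-\bar e}+t\norm{\bar e}\Big).
\end{multline}
The indices between $k_0$ and $k_1$ may have any level.
For this reason we do not need to count transitions between strata.

\emph{Summing over windows.}
We have $n^{-\eta}\le t_{d+1}\le t^{p+2}$.
So by \eqref{eq:control1}, the terms on the right-hand side of \eqref{eq:window} that are outside the sum add up to $\tO(n^{-1/2}t^{p+2})$, uniformly over the windows.
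Over all windows they contribute $\tO(n^{-1/2}t)$.

For the other terms we use $\alpha_k=\tO(n^{-1/2})$, the Cauchy--Schwarz inequality, and the following bounds on sums over the block:
\[
\sum_k\big(\norm{v_k}^2+\norm{\nabla_k}^2+\norm{e_{k^-}}^2\big)=\tO(1),\qquad
\sum_k\norm{e_k-e_{k^-}}^2=\tO(t^{p+1}).
\]
These come from Lemmas~\ref{lem:control} and~\ref{lem:oscillation}.
The resulting contribution is $\tO\big(n^{-1/2}(n^{-1/2}+t+t^{(p+1)/2})\big)=\tO(n^{-1/2}t)$.

Each retained index $k$ of level $j$ lies in one of the intervals $J$.
Let $z_k$ be the point $x$ of its window.
We have $\nabla_k+Qe_k=Qv_k+P\nabla_k$.
Dividing the summed inequality by $\alpha_{2n}$ and using \eqref{eq:angles} once more, we get a bound $\tO(t_j)$ for the sum of $\norm{\nabla_k+\Pi(z_k)e_k}^2$ over these indices.
Adding the $d+1$ levels gives
\begin{equation}\label{eq:total}
\sum_{k\text{ retained}}\norm{\nabla_k+\Pi(z_k)e_k}^2=\tO(n^{-s}),
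\qquad\text{with }\norm{z_k-\theta_k}\le n^{-s}.
\end{equation}

\emph{Conclusion.}
Discard also the indices for which $\sqrt k\,\norm{\nabla_k+\Pi(z_k)e_k}>n^{-s/4}$.
By \eqref{eq:total} there are $\tO(n^{1-s/2})$ of them.
Let $\mathcal B$ consist of the indices discarded in all the blocks, together with a finite initial segment.
Then $\#(\mathcal B\cap[1,n])=\OO(n^{1-s/3})$.
By Proposition~\ref{prop:gradient} and \eqref{eq:control1}, $\norm{\sqrt k\,e_k-W_k}^2=\OO(1/\ln k)$. Therefore
\[
\Delta_k:=\inf_{z\in Z}\Big(\norm{\sqrt k\,\nabla_k+\Pi(z)W_k}+\norm{z-\theta_k}\Big)\to0
\qquad\text{as }k\to\infty,\ k\notin\mathcal B .
\]
Since $\Pi$ is continuous on each stratum, the infimum can be taken along a fixed sequence in $Z$ that is dense in every stratum.
Let $x_k$ be the first point of this sequence that attains it to within $1/k$.
Then $x_k$ is measurable and (ii) holds.

\paragraph{Proof of (iii).}
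The counting bound on $\mathcal B$ gives $\sum_{k\in\mathcal B}\pi_k<\infty$, whereas $\sum_k\pi_k=\infty$.
The coins are independent of the trajectory.
By the Borel--Cantelli lemmas, applied conditionally on the trajectory, $\tau_n\to\infty$ and $\tau_n\notin\mathcal B$ for all large $n$, almost surely on $\Omega_R$.
In particular $x_{\tau_n}\to\theta_\infty$. Now write
\[
\sqrt n\,\nabla F(\hat\theta_n)+\Pi_nW_n
=\sqrt{\frac n{\tau_n}}\Big(\sqrt{\tau_n}\,\nabla_{\tau_n}+\Pi_nW_{\tau_n}\Big)
+\Pi_n\Big(W_n-\sqrt{\frac n{\tau_n}}\,W_{\tau_n}\Big).
\]
For $\rho\in(0,1)$ we have $\PP(\tau_n\le\rho n)\le\exp(-\sum_{\rho n<k\le n}\pi_k)\to0$.
So $\tau_n/n\to1$ in probability, and the first term tends to $0$ by (ii).
By \eqref{eq:variances} and the independence of $\tau_n$,
\[
\E\big[\mathbf 1_{\Omega_R}\norm{W_{\tau_n}}^2\big]\le K_R,\qquad
\E\Big[\mathbf 1_{\Omega_R}\big\lVert W_n-\sqrt{\tau_n/n}\;W_{\tau_n}\big\rVert^2\Big]\le K_R\,\E\Big[1-\frac{\tau_n}n\Big]\to0 .
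\]
Hence the second term also tends to $0$ in probability on $\Omega_R$, and $W_n=\OO_{\PP}(1)$ there. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Let $\mathcal K:=\{F\le F(\theta_0)+1\}$ and choose $R$ with $\mathcal K\subset B_{R-1}$.
Consider one run with constant $c\le1$, continued without being abandoned.
Let $\vartheta$ be the first $k$ such that $\theta_k\notin\mathcal K$.
We show that $\PP(\vartheta<\infty)\le Cc$ for small $c$.
In this proof the constants are deterministic and do not depend on $c$.

Take $c$ so small that $L\alpha_1\le1/2$ and $\alpha_1\max_{\mathcal K}\norm{\nabla F}+\sqrt{\alpha_1}\le1$.
Since $\{k<\vartheta\}\in\F_{k-1}$, the process
\[
X'_n:=\sum_{k\le n}\mathbf 1_{k<\vartheta}\big(\varepsilon_k+(k-1)\zeta_k\big)
\]
is a martingale, and $X'_n=ne_n$ for $n<\vartheta$.
Put $S_n:=\sum_{k\le n}\alpha_k\norm{X'_k}^2/k^2$.
Summing \eqref{eq:descent} over the $k<n$ with $k+1<\vartheta$ shows that the sum of $\alpha_k\norm{v_k}^2$ over these $k$ is at most $C+2S_{n-1}$.
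Also $k^2\alpha_k\le Cn^2\alpha_n$ for $k\le n$.
By \eqref{eq:variances},
\[
\E\norm{X'_n}^2\le Cn+Cn^2\alpha_n(1+\E S_{n-1}),
\]
and therefore
\[
\E S_n\le\E S_{n-1}+C\frac{\alpha_n}n+C\alpha_n^2(1+\E S_{n-1}).
\]
We have $\sum_n\alpha_n/n\le Cc$ and $\sum_n\alpha_n^2\le Cc^2$, so $\E S_\infty\le Cc$.

Suppose that $S_\infty\le1$ and $k<\vartheta$.
Then $\alpha_k\norm{v_k}\le\alpha_1\max_{\mathcal K}\norm{\nabla F}+\sqrt{\alpha_1S_\infty}\le1$, so $\theta_{k+1}\in B_R$.
Thus \eqref{eq:descent} holds up to index $k$ and gives $F(\theta_{k+1})\le F(\theta_0)+1/2$, so that $k+1<\vartheta$.
By induction $\vartheta=\infty$.
Hence $\PP(\vartheta<\infty)\le\PP(S_\infty>1)\le Cc$.

The event that run $r$ starts after exactly $m$ iterations belongs to $\F_m$.
Conditionally on it, the oracles $(g_{m+n},h_{m+n})_{n\ge1}$ satisfy the same assumptions.
So for large $r$, given that run $r$ starts, it is abandoned with probability at most $1/2$.
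There is therefore almost surely a last run.

Up to a null set, the space is thus partitioned into the countably many events ``the last run is run $r$, and it starts after $m$ iterations''.
On each of them that run stays in the ball of radius $\norm{\theta_0}+2^r$, so the statements made on $\Omega_R$ apply to it.
Shifting $n$ by the fixed number $m$, and adding $m$ terms to $W_n$ or $mb$ observations to $F_N$, does not change these statements. \qed

\subsection{Proofs of Corollary~\ref{cor:clt}, Proposition~\ref{prop:lam} and Corollary~\ref{cor:streaming}}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By Theorem~\ref{thm:main}(i) and \ref{A4}, the sum of the conditional covariances of $n^{-1/2}\iota_k\varepsilon_k$, $k\le n$, tends almost surely to $\Gamma(\theta_\infty)\mathbf 1_{\Omega_R}$.
The moment bound in \ref{A4} gives the conditional Lindeberg condition.
The martingale central limit theorem \citep[Corollary~3.1]{hall1980} gives the stable convergence of $W_n$.
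The tail bound follows from Theorem~\ref{thm:main}(iii) and the portmanteau theorem.

For (a), let $\Gamma_\infty:=\Gamma(\theta_\infty)$, and let $P_\infty:=\Gamma_\infty\Gamma_\infty^+$ be the projector onto its range.
Stable convergence gives $(I_d-P_\infty)W_n=o_{\PP}(1)$.
A tangent vector to a stratum is the velocity of a $C^1$ curve in $\mathcal C$.
So transversality gives $(I_d-\Pi_n)\Gamma(x_{\tau_n})=0$ for large $n$, and
\[
(I_d-\Pi_n)P_\infty=(I_d-\Pi_n)\big(\Gamma_\infty-\Gamma(x_{\tau_n})\big)\Gamma_\infty^+\to0 .
\]
Hence $(I_d-\Pi_n)W_n=o_{\PP}(1)$, and (a) follows from \eqref{eq:expansion} and the symmetry of $G$.

In case (b) we have $\Pi_n\to\Pi(\theta_\infty)$, which gives the claim.
In case (c), $\theta_\infty$ is isolated, so (a) applies, and $\nabla F(\hat\theta_n)=(H+o(1))(\hat\theta_n-\theta_\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lam}]
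We have $\nabla F_u(\tilde\theta_n)=\tilde u_n-u$, where $\tilde u_n:=\nabla F(\tilde\theta_n)$ is a possibly randomized estimator of $u$ based on $Y_1,\dots,Y_n$.
The inequality is thus the local asymptotic minimax theorem for a Gaussian mean \citep[Theorem~8.11]{vaart1998}.

Under the additional assumptions, Corollary~\ref{cor:clt}(a) and Proposition~\ref{prop:stable} give
$\sqrt n\,\nabla F(\hat\theta_n)+n^{-1/2}\sum_{k\le n}Y_k\to0$ in $\PP_0$-probability.
By contiguity the same holds under $\PP_{w/\sqrt n}$, so
\[
\sqrt n\,\nabla F_{w/\sqrt n}(\hat\theta_n)=-\frac1{\sqrt n}\sum_{k\le n}\Big(Y_k+\frac w{\sqrt n}\Big)+o_{\PP}(1).
\]
The leading term has law $\mathcal N(0,\Gamma)$ for every $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:streaming}]
Dominated convergence and \eqref{eq:B} give \ref{A1}, \ref{A2} and \ref{A4}.
The first limit is then Corollary~\ref{cor:clt}(a).

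Put $\mathbb G_n(\theta):=n^{-1/2}\sum_{k\le n}(g_k(\theta)-\nabla F(\theta))$, so that $\sqrt n\,\nabla F_N=\sqrt n\,\nabla F+\mathbb G_n$.
For the second limit, it suffices to show that $\mathbb G_n(\hat\theta_n)-W_n=o_{\PP}(1)$ on $\Omega_R$.
By \eqref{eq:B}, the maps $\theta\mapsto g_k(\theta)$ have a square-integrable Lipschitz constant on $B_R$.
So $\mathbb G_n$ is asymptotically equicontinuous on $B_R$ \citep[Example~19.7]{vaart1998}.

For fixed $m$, the difference $\mathbb G_n(\theta_m)-W_n$ is, up to $m$ terms of order $n^{-1/2}$, a martingale sum.
On $\Omega_R$ its bracket is at most $C\sup_{k\ge m}\norm{\theta_k-\theta_m}^2$, which tends to $0$ almost surely as $m\to\infty$.
Apply Lenglart's inequality to this difference, and equicontinuity to $\mathbb G_n(\hat\theta_n)-\mathbb G_n(\theta_m)$.
Letting $n\to\infty$ and then $m\to\infty$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saddle}}

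Fix $\lambda\in(0,L)$, and let $E$ be the part of $\Omega_R$ on which
\[
\lambda_{\min}(\nabla^2F(\theta_\infty))<-\lambda,\qquad
\lambda_{\min}(\Gamma(\theta_\infty))>\lambda,\qquad
\limsup_k\E[\norm{\varepsilon_k}^q\mid\F_{k-1}]<1/\lambda .
\]
It suffices to show that $\PP(E)=0$.

Let $l:=\lceil n^{3/5}\rceil$ and $m\in[n,2n)$.
Below, sums over $k$ run over $m\le k<m+l$.
Let $u$ be a measurably chosen unit eigenvector of $\nabla^2F(\theta_m)$ for its smallest eigenvalue.
Let $\lambda_m$ be the point of $[\lambda,L]$ nearest to minus this eigenvalue.
On $E$, for large $m$, $\lambda_m$ equals minus the eigenvalue. Put
\[
z_k:=\ip u{v_k},\quad
\omega_k:=\prod_{i=m}^k(1+\alpha_i\lambda_m)^{-1},\quad
\sigma_m^2:=\sum_k\frac{\omega_k^2}{(k+1)^2},\quad
D_m:=\sum_k\alpha_k\norm{v_k}.
\]
For some $c'>0$ and all large $n$, we have $e^{-L\alpha_n(k-m+1)}\le\omega_k\le e^{-c'\alpha_n(k-m)}$.
In particular $\sigma_m^2\ge1/(Cn^2\alpha_n)\ge n^{-3/2}/C$.

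On $E$, \eqref{eq:recursion} and the Lipschitz continuity of the Hessian give
\[
z_{k+1}=(1+\alpha_k\lambda_m)z_k+\frac{\ip u{\varepsilon_{k+1}+k\zeta_{k+1}-e_k}}{k+1}+\OO(\alpha_k\norm{v_k}D_m).
\]
Multiply by $\omega_k$ and sum over $k$:
\begin{equation}\label{eq:saddle}
z_m+\sum_k\frac{\omega_k\ip u{\varepsilon_{k+1}}}{k+1}
=\omega_{m+l-1}z_{m+l}+\sum_k\frac{\omega_k\ip u{e_k}}{k+1}
-\sum_k\frac{k\,\omega_k\ip u{\zeta_{k+1}}}{k+1}+\OO(D_m^2).
\end{equation}
Take $m$ uniform in $[n,2n)$ and independent of everything else.
Each term on the right-hand side of \eqref{eq:saddle} is then $o_{\PP}(\sigma_m)$ on $E$:
\begin{itemize}
\item The first is smaller than any power of $1/n$, since $(v_k)$ is bounded.
\item The second is $\tO(n^{-9/10})$, by \eqref{eq:control1}.
\item The third is a martingale sum with bracket at most $C\sum_k\omega_k^2\alpha_k^2\norm{v_k}^2$.
By \eqref{eq:control2}, the average of this bound over $m$ is $\OO(\alpha_nn^{-1}\ln^{3/2}n)=o(1/(n^2\alpha_n))$.
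Lenglart's inequality applies.
\item By \eqref{eq:control2}, the average of $D_m$ over $m$ is $\OO(l/n)$. So $D_m^2=\OO_{\PP}(n^{-4/5})$.
\end{itemize}

Let $\chi_k$ be the predictable indicator that $\Cov(\varepsilon_k\mid\F_{k-1})\succeq\lambda I_d$ and $\E[\norm{\varepsilon_k}^q\mid\F_{k-1}]\le1/\lambda$.
On $E$ it equals $1$ for all large $k$. Define
\[
A_m:=\frac1{\sigma_m}\sum_k\frac{\omega_k\chi_{k+1}\ip u{\varepsilon_{k+1}}}{k+1},\qquad A'_m:=-\frac{z_m}{\sigma_m}.
\]
We have shown that the average over $m\in[n,2n)$ of $\E[\mathbf 1_E\min\{1,|A_m-A'_m|\}]$ tends to $0$.
So $A_m-A'_m\to0$ in probability on $E$ along some deterministic sequence $m=m(n)\to\infty$.

The variable $A'_m$ is $\F_m$-measurable, whereas
\[
\E[A_m\mid\F_m]=0,\qquad \E|A_m|^q\le C,\qquad
\E[A_m^2\mid\F_m]\ge\lambda\,\PP(\chi_k=1\text{ for all }k>m\mid\F_m).
\]
The moment bound follows from Burkholder's inequality.
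Let $E_m:=\{\PP(E\mid\F_m)>1/2\}$.
By L\'evy's zero--one law, $\PP(E_m\triangle E)\to0$, and hence $\liminf\E[\mathbf 1_{E_m}A_m^2]\ge\lambda\PP(E)$.

On the other hand, let $\phi_K$ be the projection of $\R$ onto $[-K,K]$.
Then $\E[\mathbf 1_{E_m}A_m\phi_K(A'_m)]=0$.
Since $\phi_K$ is bounded and Lipschitz, it follows that $\E[\mathbf 1_{E_m}A_m\phi_K(A_m)]\to0$.
As $x^2\le x\phi_K(x)+K^{2-q}|x|^q$, we get $\limsup\E[\mathbf 1_{E_m}A_m^2]\le CK^{2-q}$.
Letting $K\to\infty$ gives $\PP(E)=0$. \qed

\section{Auxiliary results}

In this appendix \emph{definable} means globally subanalytic.
This class is closed under first-order definitions \citep{dries1996}.
We use four published facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A positive definable function $\varrho$ on $(0,1)$ satisfies $\varrho(t)>t^p$ for some integer $p$ and all small $t$ \citep{dries1996}.
\item\label{F2} If $f_1,f_2$ are continuous and definable on a compact set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|^p\le C|f_1|$ for some $p$ and $C$ \citep[Theorem~6.4]{bierstone1988}.
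\item\label{F3} If $F$ is $C^1$ and definable near $x$, then $|F-F(x)|^\mu\le C\norm{\nabla F}$ near $x$, for some $\mu\in(0,1)$ and $C$. This is the {\L}ojasiewicz gradient inequality; see \citet{kurdyka1994} and \citet{bolte2007}.
\item\label{F4} The domain of a continuous definable function $F$ has a finite partition into definable $C^1$ submanifolds, compatible with any given definable subset, with the following properties \citep{kurdyka1994,loi1997}.
The frontier of each piece is a union of pieces of lower dimension.
On each piece, $F$ is $C^1$ and has constant rank.
Thom's condition $(a_F)$ holds: if points $\theta_i$ of a piece $S'$ tend to a point $x$ of a piece $S$, and $\ker d(F|_{S'})(\theta_i)$ tends to a subspace $V$, then $\ker d(F|_S)(x)\subset V$.
\end{enumerate}

\begin{lemma}\label{lem:geometry}
Assume \ref{A3}, fix $R$, and let $Z=\mathcal C\cap B_R$.
There are compact sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_d=Z$, with each $Z_j\setminus Z_{j-1}$ empty or a $C^1$ submanifold of dimension $j$, and an integer $p\ge2$, such that the following hold.
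\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} For every $y\in\R$ there are $\mu\in(1/2,1)$ and $\kappa>0$ such that $\norm{\nabla F(\theta)}^2\ge2\kappa|F(\theta)-y|^{2\mu}$ for all $\theta\in B_R$ with $F(\theta)$ close enough to $y$.
\item\label{G2} If $Z\ne\emptyset$, there is $C$ such that $\dist(\theta,Z)^p\le C\norm{\nabla F(\theta)}$ on $B_R$.
\item\label{G3} For all small enough $t>0$, all $j$, and all $x\in Z_j$ with $\dist(x,Z_{j-1})\ge t$,
\begin{align*}
\norm{(I_d-\Pi(x))\nabla F(\theta)}&\le t\norm{\nabla F(\theta)}&&\text{if }\theta\in B_R\text{ and }\norm{\theta-x}\le t^p,\\
\norm{\Pi(x)(y-x)}&\le t\norm{y-x}&&\text{if }y\in Z_j\text{ and }\norm{y-x}\le t^p .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
In case b) of \ref{A3}, each critical point $x$ has a neighborhood on which $\norm{\nabla F(\theta)}\ge\norm{\theta-x}/C$ and $|F(\theta)-F(x)|\le C\norm{\theta-x}^2$.
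So $Z$ is finite, and we take $Z_j=Z$ for all $j\ge0$.
Then \ref{G1} and \ref{G2} follow by compactness.
Property \ref{G3} holds because $\Pi(x)=I_d$, and because $y=x$ when $t$ is small.

Consider now case a).
For \ref{G1}, cover the compact set $B_R\cap\{F=y\}$ by finitely many open neighborhoods given by \ref{F3}, and take $\mu\in(1/2,1)$ larger than all their exponents.
Every $\theta\in B_R$ with $F(\theta)$ close enough to $y$ lies in one of them.
Property \ref{G2} is \ref{F2} with $f_1=\norm{\nabla F}$ and $f_2=\dist(\cdot,Z)$.

Apply \ref{F4} to $F$ on the open ball of radius $R+1$, compatibly with $Z$.
Let $Z_j$ be the union of the pieces of dimension at most $j$ that lie in $Z$.
By the frontier property, $Z_j$ is compact and $Z_j\setminus Z_{j-1}$ is a submanifold.
On a piece $S\subset Z$, the kernel of $d(F|_S)$ is the whole tangent space.
On an open piece it is $\nabla F^\perp$.
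There are finitely many pieces, so condition $(a_F)$ shows that, for every $x\in Z$ and $\epsilon>0$,
\begin{equation}\label{eq:thom}
\norm{(I_d-\Pi(x))\nabla F(\theta)}\le\epsilon\norm{\nabla F(\theta)}
\end{equation}
for all $\theta$ near $x$ that lie in an open piece.
These points are dense and $\nabla F$ is continuous, so \eqref{eq:thom} holds for all $\theta$ near $x$.

For $t\in(0,1)$, let $\varrho(t)$ be the supremum of the $r\in[0,1]$ such that both inequalities of \ref{G3} hold, for all $j$ and all admissible $x$, with $r$ in place of $t^p$.
We claim that $\varrho(t)>0$.
Otherwise, for some $j$, there are points $x_i\in Z_j$ with $\dist(x_i,Z_{j-1})\ge t$ at which the same one of the two inequalities fails with $r=1/i$.
Along a subsequence, $x_i\to x\in Z_j\setminus Z_{j-1}$, and so $\Pi(x_i)\to\Pi(x)$.
Failure of the first inequality then contradicts \eqref{eq:thom} with $\epsilon=t/2$.
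Failure of the second is impossible too: near $x$, the set $Z_j$ is a $C^1$ submanifold, and its secants approach the tangent space at $x$.

The function $\varrho$ is definable, since $\nabla F$, the sets $Z_j$ and $\Pi$ are.
By \ref{F1}, $\varrho(t)>t^p$ for some $p$ and all small $t$, which is \ref{G3}.
Both \ref{G2} and \ref{G3} remain true when $p$ is increased, so one integer $p\ge2$ serves for both.
\end{proof}

\end{document}
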